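# Flows over Time on Single Lanes without Storage: Almost Polynomial Hardness and Tight Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall and Schilling asked whether their rate-dependent model of road traffic admits approximation algorithms, and whether it can be made "first in first out". We study the first-in-first-out version without storage at intermediate nodes. We show that the quickest multicommodity flow on $n$ nodes is $\mathcal{NP}$-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$, for every $\varepsilon>0$. This holds in acyclic networks with the travel time functions of the Bureau of Public Roads, for any fixed integer exponent $\beta\ge1$. For these functions we give an $O(n^{1/(\beta+1)})$-approximation, and we prove that the worst-case speed-up through storage is $\Theta(n^{1/(\beta+1)})$. Both lower bounds use binary-encoded demands of exponentially different sizes.

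## 1 Introduction

Flows over time go back to Ford and Fulkerson [10]. With constant transit times, the quickest multicommodity flow problem is $\mathcal{NP}$-hard [12], but it can be approximated well. Fleischer and Skutella [9] give an FPTAS if flow may be stored at nodes, and a $(2+\varepsilon)$-approximation if it may not. They also show that storage saves at most a factor of 2, which is tight by a result of Groß and Skutella [11].

On roads, speed depends on the amount of traffic. For inflow-dependent transit times there is still an FPTAS [13], but flow can overtake other flow on an edge. The load-dependent model of Köhler and Skutella [15] excludes overtaking. They give a $(2+\varepsilon)$-approximation for one commodity and rule out an approximation scheme unless $\mathcal P=\mathcal{NP}$.

Hall and Schilling [14] proposed the *rate-dependent* model, in which the flow rate at each point of an edge limits the speed at that point. Cars may drive more slowly than this limit. That freedom is meant to replace storage at road crossings, which they consider unrealistic. Different commodities can still overtake each other in their model. They close by asking for approximation algorithms and for a first-in-first-out (FIFO) version that describes single lane roads.

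FIFO constraints are known to be non-convex [5]. They make access control hard [8], and they have been treated by branch and bound [16]. Static flows with load-dependent delay constraints are strongly $\mathcal{NP}$-hard [3]. None of these results excludes a constant factor approximation for quickest flows on single lanes. For the related job shop problem, Mastrolilli and Svensson [17] obtain nearly logarithmic hardness.

**Contributions, Outline of the Paper.** Section 2 recalls the rate-dependent model, and Section 3 adds the FIFO condition. Our main result is in Section 4: without storage, the quickest flow is $\mathcal{NP}$-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$. In particular, no polylogarithmic guarantee is possible unless $\mathcal P=\mathcal{NP}$. Under the sliding scale conjecture [2] the factor becomes a power of $n$. The result holds when every edge has a scaled copy of the function $1+q^\beta$ of the Bureau of Public Roads (BPR) [4], for any fixed integer $\beta\geq 1$. The usual value is $\beta=4$.

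Section 5 gives an $O(\sqrt n)$-approximation for convex feasibility regions, and an $O(n^{1/(\beta+1)})$-approximation for BPR functions. These guarantees hold even against the optimum with storage. In that comparison they are tight, already on a directed path. So the factor 2 of [9, 11] becomes $\Theta(\sqrt n)$ for convex regions and $\Theta(n^{1/5})$ for the usual BPR function.

Our lower bounds use demands with exponentially large ratios, and edges that are much slower when congested than when empty. Some condition of the second kind is necessary, as we explain in Section 5.

Several ingredients come from elsewhere. The reduction starts from the PCP theorem of Dinur et al. [6] and uses the discrepancy argument of Babai, Nisan and Szegedy [1]. The path instance is a fluid version of the permutation flow shop example of Potts, Shmoys and Williamson [19]; see also [18]. Both lower bounds compare increasing with decreasing sequences, in the spirit of Erdős and Szekeres [7]. The main new tool is a junction at which the order of the cars acts as a variable over a large alphabet.

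## 2 Preliminaries

We are given a directed graph $G=(V,E)$ with $n$ nodes, and $k$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i$ and a demand $d_i>0$. Numbers are encoded in binary, and logarithms have base 2.

**2.1 Rate-Dependent Flows.** We follow [14]. For a flow with time horizon $T$, let $f_e(\theta,p)$ be the total flow rate at time $\theta$ and position $p\in[0,1]$ of edge $e$. Put
$$D_e(\theta,p):=\int_0^\theta f_e(\xi,p)\,d\xi,\qquad t_e(D,p):=\min\{\theta\mid D_e(\theta,p)=D\}.$$
The total $D_e(T,p)$ must be independent of $p$, and $t_e(D,p)$ must be non-decreasing and differentiable in $p$. The derivative $\partial t_e/\partial p$ is the *pace*. Wherever flow passes, the pair of rate and pace must lie in a closed *feasibility region* $F_e$.

**2.2 Pace Functions.** We call a region *convex* if its part with positive rates is convex and is closed under lowering the rate. All our regions are convex. The *pace function*
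$$\varphi_e(q):=\min\{\tau\mid (q,\tau)\in F_e\},\qquad q>0,$$
is then convex and non-decreasing, with value $\infty$ above the capacity. We assume that the *free flow pace* $\varphi_e(0):=\lim_{q\to0}\varphi_e(q)$ is positive.

Fix an integer $\beta\ge1$. A *BPR edge* with free flow pace $\eta$ and *width* $m_e$ has
$$\varphi_e(q)=\eta+(q/m_e)^\beta,\qquad F_e=\{(q,\tau)\mid\tau\ge\varphi_e(q)\}.$$

## 3 The Single-Lane Model

On a single lane, every car keeps its place in the sequence of cars. We express this with the functions $t_e$.

A *single-lane flow* is a feasible rate-dependent flow together with a measure space of *particles*, in which commodity $i$ has mass $d_i$. Each particle follows a walk from its source to its sink. Whenever it crosses an edge $e$, it has a number $D$, and it passes position $p$ at time $t_e(D,p)$. The numbers used on $e$ are distributed according to Lebesgue measure on $(0,D_e(T,0)]$. Walks and numbers depend measurably on the particle.

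A particle may start at any time. *With storage* it may also wait between two edges. *Without storage* it enters each further edge at the moment it leaves the previous one.

**Problem Definition.** The *single-lane quickest flow problem* is to minimize the time horizon. We write $T^*$ for the infimum without storage and $T^{\rm st}$ for the infimum with storage.

We need three basic facts. The first says that little flow can cross an edge quickly.

**Lemma 3.1.** *If the crossings of $e$ that lie within a time interval of length $w$ have mass $m>0$, then $\varphi_e(m/w)\le w$. For a BPR edge this implies*
$$m\le m_e\,w^{1+1/\beta}.\tag{3.1}$$
*For $0<\delta\le T$, the crossings of a BPR edge that take time at most $\delta$ have mass at most*
$$8T\delta^{1/\beta}m_e.\tag{3.2}$$

*Proof.* The numbers of the crossings in the time interval form an interval of length $m$. Each of them satisfies $\int_0^1\partial_pt_e(D,p)\,dp\le w$. So at some position $p$ the integral of the pace over these numbers is at most $mw$.

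Let $f(\theta)$ be the rate at which these crossings pass $p$. Then $\int f=m$ and $\int f\varphi_e(f)\le mw$, both integrals being taken over the time interval. The function $q\varphi_e(q)$ is convex, so Jensen's inequality gives $m\varphi_e(m/w)\le mw$.

A crossing of duration at most $\delta$ lies in one of $\lceil T/\delta\rceil\le2T/\delta$ intervals $[j\delta,(j+2)\delta]$. Applying (3.1) to each of them gives (3.2). ♢

The second fact lets us describe flows by entry and exit times alone.

**Lemma 3.2.** *Consider a period at whose start and end the edge $e$ is empty. Suppose particles are to enter and leave $e$ in the same order, at rates at most $q$. This can be realized feasibly if every crossing takes time exactly $\varphi_e(q)$. On a BPR edge it suffices that every crossing takes at least this long.*

*Proof.* Let $a(D)$ and $b(D)$ be the entry and exit times, and set $t_e(D,p):=(1-p)a(D)+p\,b(D)$. Both $a$ and $b$ increase with slope at least $1/q$, so the rate is at most $q$ at every position. The pace of particle $D$ is $b(D)-a(D)$. ♢

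The third fact turns simultaneous crossings into an order of the particles. A particle is *inside* an edge at the times strictly between its entry and its exit.

**Lemma 3.3.** *Let $\pi,\pi'$ be particles of a single-lane flow without storage in an acyclic graph. Suppose that at some time $\pi$ is inside $e$ and $\pi'$ is inside another edge $e'$.*

*(a) If $\pi'$ later crosses $e$, and both follow the same path from $e$ to a node $o$, then $\pi$ reaches $o$ strictly before $\pi'$.*

*(b) If $\pi'$ has already crossed $e$, and both followed the same path from a node $o$ to $e$, then $\pi'$ passed $o$ strictly before $\pi$.*

*Proof.* On every edge, $t_e(D,p)$ is strictly increasing in $D$, because $D_e(\cdot,p)$ is continuous. Without storage, two particles therefore keep their strict order along a common path. In (a), $\pi$ enters $e$ first. In (b), $\pi'$ leaves $e$ first. ♢

## 4 $\mathcal{NP}$-Hardness of Approximation

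**Theorem 4.1.** *Fix an integer $\beta\ge1$ and $\varepsilon>0$. It is $\mathcal{NP}$-hard to approximate the optimum $T^*$ of the single-lane quickest flow problem without storage within $2^{(\log n)^{1-\varepsilon}}$. This holds for acyclic graphs in which all edges are BPR edges of exponent $\beta$. Under the sliding scale conjecture, the same holds with the factor $n^{c}$ for some $c>0$.*

We reduce from constraint satisfaction. An *$R$-CSP* $\Phi$ has variables over an alphabet $\Sigma=\{0,\dots,\sigma-1\}$ and a family $\mathcal C$ of constraints. A constraint consists of an ordered list of $R$ distinct variables and a non-empty set of satisfying tuples in $\Sigma^R$. We assume $R,\sigma\ge2$. The size of $\Phi$ is $N:=|\mathcal C|\sigma^R$. Its value $\mathrm{val}(\Phi)$ is the largest fraction of constraints satisfied by one assignment.

**Theorem 4.2** (Dinur, Fischer, Kindler, Raz and Safra [6]). *For every $\varepsilon>0$ there is a constant $R$ such that it is $\mathcal{NP}$-hard to distinguish $R$-CSPs of value 1 from those of value at most $2^{-(\log N)^{1-\varepsilon}}$.*

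The sliding scale conjecture [2] implies the same statement with the bound $N^{-c}$, for some constants $R$ and $c>0$. The rest of this section proves the following reduction.

**Lemma 4.1.** *Fix $R$ and $\beta$. From an $R$-CSP $\Phi$ one can construct in polynomial time an acyclic instance with BPR edges such that:*

*(a) If $\mathrm{val}(\Phi)=1$, then $T^*\le9R+3$.*

*(b) If there is a single-lane flow without storage with time horizon $T\ge1$, then*
$$\mathrm{val}(\Phi)\ge\tfrac18(32RT)^{-(\beta+1)R}.$$

*Proof of Theorem 4.1.* Apply Theorem 4.2 with $\varepsilon/2$. By Lemma 4.1, it is hard to distinguish $T^*=O(1)$ from $T^*\ge2^{\Omega((\log N)^{1-\varepsilon/2})}$. Since $n\le N^{O(1)}$, this gap exceeds $2^{(\log n)^{1-\varepsilon}}$ for large $N$. Under the conjecture the gap is $N^{\Omega(1)}$. ♢

In the construction, a commodity chooses a satisfying tuple of one constraint by choosing its route. The route passes one junction for each variable, and the exit taken there encodes the value of the variable. A junction is fast if all its flow uses the same value. Conversely, in any fast flow most entrances of a junction see only few values.

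**4.1 Junctions.** Let $L$ be the smallest prime with
$$L\ge(64R\sigma)^{8(R+6\beta+5)}.\tag{4.3}$$
Every edge has free flow pace $\eta:=1/(8L^4)$. Edges called *fast* have width 1. The widths of *slow* edges involve a large number $W$, which is fixed in Section 4.2.

A *junction* of integer weight $b\ge1$ is a tree. It consists of a center node and the following otherwise disjoint paths.

- For each $r=(r_1,r_2)\in\{0,\dots,L-1\}^2$ there is a *row*, which ends at the center. Its edges are $\mathrm{slow}_L,\mathrm{fast}_L,\dots,\mathrm{slow}_1,\mathrm{fast}_1$, in this order. Here $\mathrm{slow}_i$ has width $bW^{-i}$.
- For each $(\alpha,c)\in\Sigma\times\{1,\dots,2L\}$ there is a *column*, which starts at the center. Its edges are $\mathrm{fast}_1,\mathrm{slow}_1,\dots,\mathrm{fast}_L,\mathrm{slow}_L$. Here $\mathrm{slow}_i$ has width $LbW^{-i}$.

We call $i\in\{1,\dots,L\}$ a *level*, a pair $(r,i)$ a *site*, and $\alpha\in\Sigma$ a *label*. Define the shift
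$$\rho_\alpha(r):=(r_1+\alpha r_2)\bmod L.$$
For $\alpha\ne\alpha'$, the map $r\mapsto(\rho_\alpha(r),\rho_{\alpha'}(r))$ is a bijection of $\{0,\dots,L-1\}^2$.

To *pass the junction at site $(r,i)$ with label $\alpha$* means to follow the path that begins with $\mathrm{slow}_i$ of row $r$ and ends with $\mathrm{slow}_i$ of column $(\alpha,\rho_\alpha(r)+i)$.

**4.2 The Network.** All paths through a junction meet at its center, so we must keep flow from changing its route there. For this purpose we use many junctions for each variable.

A *type* is a tuple $(C,a,r,i)$, where $C$ is a constraint, $a$ is a satisfying tuple of $C$, and $(r,i)$ is a site. Let $A:=\sigma^R$, and let $P$ be the smallest prime with $P\ge A|\mathcal C|L^3$. We identify the types with distinct elements of $\mathbb F_P$.

Put $\mu:=2^{R+2}$ and $H:=\mathbb F_P^{\mu+1}$. For $h=(h_1,\dots,h_R)\in H^R$ define
$$\psi(h):=\sum_{j=1}^Rh_{j,0}+\sum_{t=1}^{\mu}\prod_{j=1}^Rh_{j,t}.$$
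We write $h_{-j}$ for $h$ with $h_j$ omitted. For fixed $h_{-j}$, the function $\psi$ takes each value exactly $P^\mu$ times. Altogether it takes each value $M:=|H|^R/P$ times.

**Blocks.** A *block* has layers $j=1,\dots,R$. Let $\deg_j(v)$ be the number of constraints whose $j$th variable is $v$. For each $v$ with $\deg_j(v)>0$ and each value of $h_{-j}$, layer $j$ contains a junction $J(j,v,h_{-j})$ of weight $\deg_j(v)P^\mu$.

Every $h$ for which $\psi(h)$ is a type $(C,a,r,i)$ defines a *route*. Let $v_1,\dots,v_R$ be the variables of $C$. For $j=1,\dots,R$, the route passes $J(j,v_j,h_{-j})$ at site $(r,i)$ with label $a_j$. It has $R+1$ fast edges of its own, called *connectors*. They lie before, between and after these passages.

**Commodities.** The network consists of $A$ disjoint blocks, indexed by $\mathbb Z_A$. We also identify $\Sigma^R$ with $\mathbb Z_A$. There is one commodity for each choice of a constraint $C$, a site $(r,i)$, an index $\nu\in\{1,\dots,M\}$ and an element $\gamma\in\mathbb Z_A$. It has *level* $i$, demand $W^{-i}$, and a new source and sink.

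For each satisfying tuple $a$ of $C$, this commodity owns the $\nu$th route of type $(C,a,r,i)$ in block $\gamma+a$. That route starts at its source and ends at its sink. Every route has exactly one owner. The number of commodities is
$$k=|\mathcal C|L^3MA,$$
and we set $W:=kL^3/\eta$. The graph is acyclic. For fixed $R$ and $\beta$, its size and the lengths of all numbers are polynomial in $N$.

We claim that *the only source–sink paths of a commodity are its routes*. Such a path stays in one block, where the commodity owns just one route $h$. Let $h^{(0)},\dots,h^{(R)}$ be the routes whose connectors the path uses. Then $h^{(0)}=h^{(R)}=h$. The routes $h^{(j-1)}$ and $h^{(j)}$ share a junction in layer $j$, so they differ at most in coordinate $j$. A change in that coordinate can never be undone, and hence all $h^{(j)}$ equal $h$. Within a junction, paths are unique. This proves the claim.

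The next lemma says that the junctions cannot distinguish the routes of one type from random tuples $h$. It is the argument of [1], carried out over $\mathbb F_P$.

**Lemma 4.2.** *Let $\mathcal E=\mathcal E_1\cap\dots\cap\mathcal E_R\subseteq H^R$, where membership in $\mathcal E_j$ depends only on $h_{-j}$. For uniform $h$ and every $y\in\mathbb F_P$,*
$$\Pr[\mathcal E\mid\psi(h)=y]\le\Pr[\mathcal E]+1/P.$$

*Proof.* Let $\zeta$ be a primitive $P$th root of unity, and let $\xi\in\mathbb F_P\setminus\{0\}$. Apply the Cauchy–Schwarz inequality once for each coordinate. The $j$th application duplicates $h_j$ and removes the indicators of $\mathcal E_j$. The linear terms of $\psi$ cancel because $R\ge2$. With an independent copy $h'$ of $h$, we obtain
$$\bigl|\mathbb E[1_{\mathcal E}\,\zeta^{\xi\psi(h)}]\bigr|^{2^R}\le\mathbb E\Bigl[\zeta^{\xi\sum_{t=1}^\mu\prod_j(h_{j,t}-h'_{j,t})}\Bigr].$$
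The right side is a product of $\mu$ factors. Each equals the probability that a product of $R-1$ independent uniform elements of $\mathbb F_P$ vanishes. This is at most $R/P\le P^{-1/2}$. Hence $|\mathbb E[1_{\mathcal E}\zeta^{\xi\psi}]|\le P^{-2}$. Finally,
$$\Pr[\mathcal E\mid\psi=y]=\sum_{\xi\in\mathbb F_P}\mathbb E[1_{\mathcal E}\,\zeta^{\xi(\psi-y)}]\le\Pr[\mathcal E]+1/P.\qquad ♢$$

**4.3 From an Assignment to a Flow.**

*Proof of Lemma 4.1(a).* Fix a satisfying assignment, and let every commodity use the route that agrees with it. Then all flow in a junction has the same label $\alpha$. In a junction of weight $b$, the site $(r,i)$ is used by mass exactly $bW^{-i}$. At most $L$ sites of each level lead to the same column.

We use fast edges as buffers. By Lemma 3.2, a fast edge can hold flow for any time of at least $2\eta$, provided the order is kept and the rates are at most $\eta$. In the first time unit, each commodity enters its first connector at a constant rate. From time 2 on, the layers are treated one after another. All junctions of a layer perform the following steps in parallel, with three time units allotted to each step.

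1. The incoming connectors release their flow at constant rates during one time unit. The flow of site $(r,i)$ crosses $\mathrm{slow}_i$ of its row in time $1+\eta$. It is then held on $\mathrm{fast}_i$ of that row.

2. The sites are sorted by increasing column index $\rho_\alpha(r)+i$, and within a column by decreasing level. Each gets a slot of length $2L^{-3}$. During the first half of its slot, the flow of site $(r,i)$ is released at a constant rate. It travels through the center to $\mathrm{fast}_i$ of its column, where it is held. It spends time $2\eta$ on each edge in between.

3. Each edge $\mathrm{fast}_i$ of a column releases its flow at a constant rate during one time unit. The flow crosses $\mathrm{slow}_i$ in time $1+\eta$. It is then held on the outgoing connectors.

In Steps 1 and 3, no slow edge carries a rate above its width. All rates in these steps are at most $k/W\le\eta$.

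In Step 2, a transfer crosses fewer than $4L$ edges, which takes at most $8L\eta=L^{-3}$ time units. So it ends within its slot. The edges it crosses are empty. Indeed, the lower levels of its row have smaller column indices and have already left, while the lower levels of its column have not yet arrived. The rate of the transfer is at most $kL^3W^{-i}=\eta W^{-(i-1)}$. Every edge it crosses has width at least $W^{-(i-1)}$, so the pace $2\eta$ is permitted.

Thus Lemma 3.2 applies on every edge. In one last time unit, the final connectors release their flow to the sinks. The time horizon is $9R+3$. ♢

**4.4 From a Flow to an Assignment.** The heart of the reduction is the following statement about two different labels. In its application, $u$ and $u'$ are the two shifts of a row, and $z$ and $z'$ are times at which particles pass the center. We prove it in Section 4.5.

**Lemma 4.3.** *For $u,u'\in\{0,\dots,L-1\}$ let $S(u,u')\subseteq\{1,\dots,L\}$. Let real numbers $z(u,u',i)$ and $z'(u,u',i)$ be given for $i\in S(u,u')$. Suppose that the following hold whenever $i<j$ and the numbers are defined.*

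*(i) Both $z(u,u',i)$ and $z'(u,u',i)$ are smaller than both $z(u,u',j)$ and $z'(u,u',j)$.*

*(ii) If $u+i=\tilde u+j$, then $z(u,u',i)>z(\tilde u,\tilde u',j)$. If $u'+i=\tilde u'+j$, then $z'(u,u',i)>z'(\tilde u,\tilde u',j)$.*

*Then the average of $|S(u,u')|$ is at most $8L^{7/8}$.*

*Proof of Lemma 4.1(b).* A random assignment shows that $\mathrm{val}(\Phi)\ge\sigma^{-R}$. So we may assume $1\le T\le\sigma$.

**Regular Particles.** In each layer, a particle of level $i$ crosses $\mathrm{slow}_i$ of one row and $\mathrm{slow}_i$ of one column. We call these its *row crossing* and its *column crossing*. Put
$$\delta:=(32RT)^{-\beta},\qquad\delta':=(64RT\sigma)^{-\beta}.$$
A particle is *regular* if all its row crossings take longer than $\delta$ and all its column crossings take longer than $\delta'$.

Fix a layer and a level $i$. Over all blocks, the widths of the edges $\mathrm{slow}_i$ in the rows sum to $A|\mathcal C|ML^2W^{-i}$. This is the total demand of level $i$. For the columns, the sum is $2\sigma$ times as large. By (3.2), the irregular fraction of level $i$ is therefore at most
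$$R\bigl(8T\delta^{1/\beta}+16\sigma T\delta'^{\,1/\beta}\bigr)=\tfrac12.$$
All commodities of one level have the same demand. So at least $k/2$ commodities, and hence at least $k/2$ routes, have a regular particle.

**Lists.** At each junction it passes, we give a regular particle a *stamp* $(x,y,\alpha)$. Here $\alpha$ is its label, $x$ is a multiple of $\delta$ strictly within its row crossing, and $y$ is a multiple of $\delta'$ strictly within its column crossing. There are at most $\ell:=T/\delta$ possible values of $x$, and at most $\ell':=T/\delta'$ of $y$.

A site of a junction is *ambiguous* if two stamps $(x,y,\alpha)$ and $(x,y',\alpha')$ with the same $x$ and with $\alpha\ne\alpha'$ occur at it.

Fix a junction and two such stamps. Index the rows by $(u,u')=(\rho_\alpha(r),\rho_{\alpha'}(r))$. Let $S(u,u')$ be the set of levels at which both stamps occur in that row. At each of these sites choose one particle with each stamp. Let $z$ and $z'$ be the times at which they pass the center.

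At time $x$, all chosen particles are inside the slow edges of their own levels in their rows. So Lemma 3.3(a) gives condition (i). If $u+i=\tilde u+j$, then the two particles with label $\alpha$ use the same column, and at time $y$ both are inside their own slow edges of that column. So Lemma 3.3(b) gives the first half of (ii). The second half follows in the same way at time $y'$.

By Lemma 4.3, both stamps occur at no more than a fraction $8L^{-1/8}$ of the sites. We sum over all pairs of stamps, and use $\ell\le\ell'\le\sigma(64R\sigma^2)^\beta$ and (4.3). In every junction, the fraction of ambiguous sites is then at most
$$8\ell(\ell'\sigma)^2L^{-1/8}\le8\sigma^5(64R\sigma)^{6\beta}L^{-1/8}\le\frac1{4RA}.\tag{4.4}$$

The *list* of an ambiguous site is empty. The list of any other site consists of the labels in the stamps that occur there. At such a site $x$ determines the label, so every list has at most $\ell$ elements. A route is *listed* if, in every layer, its label belongs to the list of its site.

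All sites of a junction are used by equally many routes, and there are at most $Ak$ routes in total. By (4.4), at most $k/4$ routes use an ambiguous site. Every other route with a regular particle is listed. Thus
$$\text{at least }k/4\text{ routes are listed.}\tag{4.5}$$

**Decoding.** Fix a block and a site $(r,i)$. For a constraint $C$ with variables $v_1,\dots,v_R$ and a satisfying tuple $a$, define a set $\mathcal E(C,a)\subseteq H^R$. It contains $h$ if, for all $j$, the label $a_j$ is in the list of site $(r,i)$ in $J(j,v_j,h_{-j})$. By Lemma 4.2, the number of listed routes of type $(C,a,r,i)$ in this block is at most
$$M\bigl(\Pr[\mathcal E(C,a)]+1/P\bigr).$$

Now fix $h$. For each variable $v$, form the union of the lists of site $(r,i)$ in the junctions $J(j,v,h_{-j})$, $j=1,\dots,R$. It has at most $R\ell$ elements. Assign to each variable independently a uniform element of its union, or any value if the union is empty.

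If $h\in\mathcal E(C,a)$, then the variables of $C$ receive the tuple $a$ with probability at least $(R\ell)^{-R}$. For different $a$ these events are disjoint. So $h$ lies in at most $(R\ell)^R\,\mathrm{val}(\Phi)\,|\mathcal C|$ of the sets $\mathcal E(C,a)$.

We average over $h$, and sum over the $A$ blocks and the $L^3$ sites. The number of listed routes is then at most
$$AL^3M|\mathcal C|\bigl((R\ell)^R\mathrm{val}(\Phi)+A/P\bigr)\le k\bigl((R\ell)^R\mathrm{val}(\Phi)+\tfrac18\bigr).$$
With (4.5) this gives $\mathrm{val}(\Phi)\ge\frac18(R\ell)^{-R}$. The claim follows from $R\ell\le(32RT)^{\beta+1}$. ♢

**4.5 Two Labels Rarely Mix.**

*Proof of Lemma 4.3.* Let $Z(u,i)$ be the convex hull of the numbers $z(u,u',i)$ as $u'$ varies. Let $Z'(u',i)$ be the convex hull of the numbers $z'(u,u',i)$ as $u$ varies. We ignore empty hulls, and write $l(u,i)$ and $l'(u',i)$ for the left endpoints of the others.

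The intervals $Z(u,i)$ with a common value of $u+i$ form a *diagonal*. There are fewer than $2L$ diagonals. By (ii), the intervals of one diagonal are disjoint, and they move to the left as $i$ grows. The same holds for the intervals $Z'$. All expectations below refer to uniform indices.

*Passing to endpoints.* Let $I(u,u')$ be the number of pairs $(i,j)$ for which $Z(u,i)$ meets $Z'(u',j)$. If two intervals meet, one contains the left endpoint of the other. Each family has at most $L^2$ intervals, and a point lies in at most one interval per diagonal. Hence $\sum_{u,u'}I(u,u')\le4L^3$, that is, $\mathbb E I\le4L$.

Join two distinct levels $i,j\in S(u,u')$ if $Z(u,i)$ meets $Z'(u',j)$ or $Z(u,j)$ meets $Z'(u',i)$. This graph has at most $I(u,u')$ edges. By Turán's theorem, it has an independent set $S^*(u,u')$ with $|S|^2\le|S^*|(2I+L)$. The Cauchy–Schwarz inequality gives
$$(\mathbb E|S|)^2\le9L\;\mathbb E|S^*|.\tag{4.6}$$

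For $i<j$ in $S^*(u,u')$, condition (i) and disjointness imply $l(u,i)<l'(u',j)$ and $l'(u',i)<l(u,j)$. Let $B(u,u')$ consist of the first, third, fifth, … elements of $S^*(u,u')$. Then for all $i<j$ in $B(u,u')$ there is a level $g$ with
$$i<g<j\quad\text{and}\quad l'(u',i)<l(u,g)<l'(u',j).\tag{4.7}$$
In particular, $l'(u',\cdot)$ is increasing on $B(u,u')$.

*Comparing two rows.* Fix $\tilde u$ and $u'$. Put $\tilde B:=B(\tilde u,u')$ and $w:=\sqrt L$. Call a pair $(u,g)$ *caught* if (4.7) holds for some $i,j\in\tilde B$ with $j-i\le w$.

Suppose that $(u_1,g_1)$ and $(u_2,g_2)$ are caught, with witnesses $i_1,j_1$ and $i_2,j_2$, and that $g_2\ge g_1+2w$. Then $j_1<i_2$, and so
$$l(u_1,g_1)<l'(u',j_1)<l'(u',i_2)<l(u_2,g_2).$$
The two pairs therefore lie on different diagonals. So a diagonal has at most $2w+1\le3w$ caught pairs, and there are at most $6Lw$ in total.

For a given $u$, consider the gaps between consecutive elements of $B(u,u')\cap\tilde B$. At most $w$ of them are longer than $w$. By (4.7), every other gap contains a level $g$ for which $(u,g)$ is caught. Therefore
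$$\mathbb E_u|B(u,u')\cap B(\tilde u,u')|\le1+w+6w\le8\sqrt L.$$
Averaging also over $\tilde u$, we get
$$8\sqrt L\ge\sum_{i=1}^L\Pr_u[i\in B(u,u')]^2\ge\frac{(\mathbb E_u|B(u,u')|)^2}{L}.$$
Hence $\mathbb E|S^*|\le2\,\mathbb E|B|\le6L^{3/4}$, and (4.6) yields $\mathbb E|S|\le8L^{7/8}$. ♢

**Remark.** In the flow of Section 4.3, no rate exceeds the width of its edge, and no pace exceeds $9R+3$. Cutting the regions at these values keeps that flow and creates no new ones. So Theorem 4.1 also holds for bounded convex regions that are part of the input.

## 5 Computation of Single-Lane Flows and the Speed-Up through Storage

We first give an approximation algorithm and compare it with the optimum with storage. We then show that this comparison is tight.

**5.1 An Approximation Algorithm.** A pace function has *order $\beta$* if
$$\varphi_e(q/\lambda)\le\varphi_e(0)+\lambda^{-\beta}\varphi_e(q)\qquad\text{for all }q>0,\ \lambda\ge1.$$
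Every convex pace function has order 1. A BPR function of exponent $\beta$ has order $\beta$.

Let $q_e(T):=\sup\{q\mid\varphi_e(q)\le T\}$, with value 0 if the set is empty. For the running time we make two assumptions. A number $\hat q_e(T)\in[q_e(T),2q_e(T)]$ can be computed in polynomial time, and $|\log T^{\rm st}|$ is polynomially bounded. Both hold for BPR functions and for piecewise linear functions with rational data.

**Theorem 5.1.** *If all regions are convex and all pace functions have order $\beta$, there is a single-lane flow without storage whose time horizon is at most $14\,n^{1/(\beta+1)}T^{\rm st}$. Under the two assumptions above, it can be computed in polynomial time.*

*Proof.* We use a static relaxation, as in [9]. For given $T$, we look for a static multicommodity flow $y$ with values $d_i$ such that
$$y_e\le T\hat q_e(T)\quad\text{for all }e,\qquad\sum_e\varphi_e(0)\,y_{e,i}\le Td_i\quad\text{for all }i.$$
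If $T>T^{\rm st}$, this linear program is feasible. Indeed, the total amounts carried by a flow with time horizon $T$ satisfy the first condition by Lemma 3.1. They satisfy the second because no flow moves faster than at the free flow pace. By trying powers of two, we find a feasible $T\le2T^{\rm st}$.

Decompose $y$ into simple paths, discarding cycles. Delete the paths whose free flow length exceeds $2T$. At least half of each commodity remains, and we scale it back up to its demand. Now $y_e\le4Tq_e(T)$, so $\varphi_e(y_e/(4T))\le T$ on every used edge.

Let $\lambda:=n^{1/(\beta+1)}$. Send flow into each path $Q$ at rate $y_Q/(4\lambda T)$ during $[0,4\lambda T)$. Let every particle cross $e$ in time
$$\varphi_e\bigl(y_e/(4\lambda T)\bigr)\le\varphi_e(0)+\lambda^{-\beta}T.$$
This is feasible by Lemma 3.2. The time horizon is at most $4\lambda T+2T+n\lambda^{-\beta}T\le7\lambda T$. ♢

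**Remark.** Suppose every edge has a finite capacity $u_e$ and satisfies $\varphi_e(u_e/2)\le\kappa\,\varphi_e(0)$. Then the choice $\lambda=2$ gives an $O(\kappa)$-approximation. In particular, a constant factor is possible if all edges are scaled copies of the convex version of the Greenshields region in [14].**5.2 The Speed-Up through Storage.**

**Theorem 5.2.** *For all integers $\beta\ge1$ and $L\ge2$, there is an instance on a directed path with $n=2L+1$ nodes and BPR edges of exponent $\beta$ such that*
$$T^{\rm st}\le13\qquad\text{and}\qquad T^*\ge L^{1/(\beta+1)}/32.$$
*Hence the largest ratio $T^*/T^{\rm st}$ is $\Theta(n^{1/(\beta+1)})$ for BPR edges, and $\Theta(\sqrt n)$ for convex regions.*

*Proof.* The path has the edges $a_L,\dots,a_1,b_1,\dots,b_L$, in this order. Commodity $i$ travels from the tail of $a_i$ to the head of $b_i$ and has demand $d_i=L^{-i}$. The edges $a_i$ and $b_i$ have free flow pace $1/L$ and width $d_i$.

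With storage we use three rounds. In each round, every commodity is released at rate $d_i$ for one time unit. In the first round commodity $i$ crosses $a_i$, and in the third it crosses $b_i$. Each of these rounds takes at most 3 time units. In the second round it crosses the edges in between. The rate on $a_j$ and $b_j$ is then at most $\sum_{i>j}d_i\le2d_j/L$, so the pace $3/L$ is permitted. This round takes at most 7 time units.

Now consider a flow without storage with time horizon $T$. By (3.1) we have $T\ge1$. For a particle of commodity $i$, let $X$ and $Y$ be the open time intervals during which it is inside $a_i$ and $b_i$. Its *rectangle* is $X\times Y\subseteq[0,T]^2$.

Rectangles of different commodities are disjoint. To see this, suppose that particles of commodities $i<j$ have a point $(x,y)$ in common. By Lemma 3.3(a) at time $x$, the particle of commodity $i$ passes the middle node first. By Lemma 3.3(b) at time $y$, it passes that node second.

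It remains to bound from below the area covered by commodity $i$. Put $\delta:=(32T)^{-\beta}$. By (3.2), particles of mass at least $d_i/2$ have $|X|,|Y|>\delta$. By symmetry we may assume that mass at least $d_i/4$ has $\delta<|X|\le|Y|$.

Among these particles, select one whose $|X|$ is at least half the supremum. Delete all particles whose first interval meets its interval $X$, and repeat with the rest. The selected intervals are disjoint and longer than $\delta$, so the process ends.

The particles deleted in one step cross $a_i$ within an interval of length $5|X|$. By (3.1), their mass is at most
$$d_i(5|X|)^{1+1/\beta}\le25\,d_i\,\delta^{1/\beta-1}|X|\,|Y|.$$
The selected rectangles are disjoint, so they cover an area of at least $(32T)^{1-\beta}/100$. Summing over the commodities gives
$$L\le100\,T^2(32T)^{\beta-1}\le(32T)^{\beta+1}.$$
The matching upper bounds follow from Theorem 5.1. ♢

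**Remark.** In the original model of [14], commodities may overtake each other, and the pace of a mixture is the rate-weighted mean of their paces. There the same instance needs only time $7+2^{\beta+3}$, without storage. Commodity $i$ is sent at rate $d_i$, with pace $2^{\beta+2}$ on $a_i$ and $b_i$ and pace $3/L$ elsewhere. So for fixed $\beta$, the FIFO condition alone can cost a factor of $\Omega(n^{1/(\beta+1)})$.

## 6 Conclusion

The FIFO condition is easy to add to the rate-dependent model, but it changes the quickest flow problem considerably. With BPR functions and without storage at nodes, the problem is $\mathcal{NP}$-hard to approximate within an almost polynomial factor. Storage can save a polynomial factor, whose exponent we have determined exactly.

A gap remains between the hardness factor $2^{(\log n)^{1-\varepsilon}}$ and the guarantee $O(n^{1/(\beta+1)})$. By Theorem 5.2, a better guarantee needs a lower bound on $T^*$ that is not also valid for flows with storage. It would also be interesting to prove polynomial hardness without the sliding scale conjecture, and to settle the approximability when all routes are prescribed.
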